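\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Generation and Exponential Stability of Infinite Dimensional Cascade Systems beyond Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade of two $C_0$-semigroups with generators $A_1,A_2$ and coupling $BC$ is known to be governed by a $C_0$-semigroup, and to inherit exponential stability, when $B$ and $C$ are $L^2$-admissible. We show that on Banach spaces it suffices that $(\omega-A_1)^{-\theta}B$ and $C(\omega-A_2)^{\theta}$ are $L^p$-admissible, where $1<p<\infty$, $|\theta|\le1$ and $\theta\neq1/p,\,1/p-1$. At both excluded values the conclusion can fail. On Hilbert spaces, the cascade generates a semigroup similar to a quasi-contraction semigroup if and only if both subsystems do and $B,C$ are admissible for a common frequency weight. If both subsystems are groups on Hilbert spaces, generation is equivalent to a resolvent inequality involving a positive real function. Two boundary coupled equations with non-admissible control operators illustrate the results.
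\end{abstract}

\section{Introduction and definitions}

Observer based feedback design for partial differential equations often leads to a cascade
\begin{align}\label{sys}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+BCx_2(t),\\
\dot x_2(t)=A_2x_2(t).
\end{array}\right.
\end{align}
Here $X_1,X_2,U$ are complex Banach spaces, $A_j$ generates a $C_0$-semigroup $T_j$ on $X_j$, $C\in L(D(A_2),U)$ and $B\in L(U,X_{1,-1})$, where $X_{1,-n}$ is the $n$th extrapolation space of $A_1$ \cite{EN}. The system operator is
\[
\mathfrak A=\begin{pmatrix}A_1&BC\\0&A_2\end{pmatrix},\qquad
D(\mathfrak A)=\{(x_1,x_2)\in X_1\times D(A_2):A_1x_1+BCx_2\in X_1\}.
\]
One wants to know whether $\mathfrak A$ generates a $C_0$-semigroup, and whether this semigroup is exponentially stable when $T_1$ and $T_2$ are.

Mei \cite[Theorem 2.1]{Mei} proved both properties for $L^2$-admissible $B$ and $C$; see also \cite{FWG}. On Hilbert spaces, Davron, Lissy and Marx \cite[Theorem 2.4]{DLM} include an external input. Fkirine and Paunonen \cite[Proposition 2.11]{FP} identify the growth bound for boundary control systems and also treat strong and polynomial stability. These results still assume admissibility of each of $B$ and $C$, which excludes Dirichlet inputs for the heat and Schr\"odinger equations in $L^2$. Other conditions, designed mainly for analytic semigroups, use weights in time or fractional domains \cite{HK,ABE}. The theory of operator matrices \cite{Nagel,KMN} reduces generation to the boundedness of a convolution, which one then has to estimate.

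Our aim is to weaken the admissibility hypothesis, on Hilbert spaces as far as a necessary and sufficient condition. Section 2 contains three results.
\begin{itemize}
\item On arbitrary Banach spaces, $B$ may fall short of $L^p$-admissibility by $\theta$ derivatives if $C$ has $\theta$ derivatives to spare. This holds for $1<p<\infty$ and $|\theta|\le1$, with exactly two exceptional values of $\theta$ (Theorem \ref{frac}). Mei's theorem is the case $p=2$, $\theta=0$.
\item On Hilbert spaces, $\mathfrak A$ generates a semigroup similar to a quasi-contraction semigroup exactly when $A_1,A_2$ do and $B,C$ are admissible for a common frequency weight (Theorem \ref{weight}). The main point is that such a weight must exist.
\item For two groups on Hilbert spaces, generation itself is characterized by a pointwise resolvent inequality (Theorem \ref{group}).
\end{itemize}
We do not obtain a characterization of generation alone for arbitrary semigroups; see Remark \ref{limit}.

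We close this section with notation and definitions. Let $\omega_0(T)$ be the growth bound of $T$, and put $\omega_*=\max\{\omega_0(T_1),\omega_0(T_2)\}$ and $\mathcal D=\bigcap_nD(A_2^n)$. The letter $M$ denotes positive constants that may change. Set
\[
G_1(\lambda)=R(\lambda,A_1)B,\qquad G_2(\lambda)=CR(\lambda,A_2),
\]
\[
\Phi_tu=\int_0^tT_1(t-s)Bu(s)\,ds,\qquad \Psi_tx=1_{[0,t]}CT_2(\cdot)x,\qquad Q(t)=\Phi_t\Psi_t .
\]
Thus $Q(t)\in L(D(A_2),X_{1,-1})$. Let $\mathcal P$ be the space of compactly supported, piecewise $C^1$ functions $\mathbb R\to U$, with jumps allowed. For $u\in\mathcal P$, integration by parts shows that $t\mapsto\Phi_tu$ is continuous with values in $X_1$. We write $\hat u(\xi)=\int e^{-i\xi s}u(s)\,ds$.

\begin{definition}\rm
(i) \cite{W1,W2} $B$ is \emph{$L^p$-admissible} if $\Phi_1$ is bounded from $L^p(0,1;U)$ to $X_1$. The operator $C$ is \emph{$L^p$-admissible} if $\|\Psi_1x\|_{L^p}\le M\|x\|$ on $D(A_2)$.

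(ii) Let $|\theta|\le1$. The pair $(B,C)$ is \emph{$(p,\theta)$-admissible} if there are $\omega>\omega_*$ and $L^p$-admissible operators $B_0\in L(U,X_{1,-1})$, $C_0\in L(D(A_2),U)$ such that
\[
B=(\omega-A_1)^\theta B_0\ \text{ in }X_{1,-2},\qquad C=C_0(\omega-A_2)^{-\theta}\ \text{ on }\mathcal D .
\]

(iii) Let $U$ be a Hilbert space. A \emph{weight} is a norm continuous function $w:\mathbb R\to L(U)$ with $w(\xi)\ge0$. Put
\[
\|u\|_w^2=\frac1{2\pi}\int_{\mathbb R}\langle w(\xi)\hat u(\xi),\hat u(\xi)\rangle\,d\xi\in[0,\infty],\qquad u\in\mathcal P .
\]
We call $B$ \emph{$w$-admissible} if $\|\Phi_1u\|\le M\|u\|_w$ for all $u\in\mathcal P$ supported in $[0,1]$. We call $C$ \emph{$w$-admissible} if $\|\Psi_tx\|_w\le M\|x\|$ for $x\in\mathcal D$, $0\le t\le1$. The weight $w\equiv I$ gives $L^2$-admissibility.

(iv) A $C_0$-semigroup $T$ on a Hilbert space is \emph{of class SQC} (similar to a quasi-contraction semigroup) if $|T(t)x|\le e^{\omega t}|x|$ for some $\omega\in\mathbb R$ and some equivalent Hilbert norm $|\cdot|$.
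\end{definition}

\section{Main Results}

Direct computation gives, for $\lambda\in\rho(A_1)\cap\rho(A_2)$ and $s,t\ge0$,
\begin{gather}
R(\lambda,\mathfrak A)=\begin{pmatrix}R(\lambda,A_1)&G_1(\lambda)G_2(\lambda)\\0&R(\lambda,A_2)\end{pmatrix},\label{res}\\
Q(t+s)=T_1(t)Q(s)+Q(t)T_2(s).\label{coc}
\end{gather}
Adding bounded operators to $A_1$ and $A_2$ leaves $X_{1,-1}$ unchanged and alters $\mathfrak A$ by a bounded operator, so it does not affect generation. We start with a standard fact; compare \cite{Nagel,KMN}.

\begin{lemma}\label{basic}
The operator $\mathfrak A$ generates a $C_0$-semigroup $S$ if and only if $\|Q(t)x\|\le M\|x\|$ for $x\in\mathcal D$ and $0\le t\le1$. In that case
\[
S(t)=\begin{pmatrix}T_1(t)&Q(t)\\0&T_2(t)\end{pmatrix},\qquad \omega_0(S)=\omega_* .
\]
In particular, $S$ is exponentially stable if and only if $T_1$ and $T_2$ are.
\end{lemma}

\begin{proof}
Suppose that the estimate holds. By density and (\ref{coc}), $Q$ extends to a strongly continuous family in $L(X_2,X_1)$, and the displayed matrix is a $C_0$-semigroup. Its Laplace transform is (\ref{res}), so its generator is $\mathfrak A$. The converse follows from (\ref{res}) and uniqueness of Laplace transforms. Clearly $\omega_0(S)\ge\omega_*$. The identity $Q(n)=\sum_{k=0}^{n-1}T_1(n-1-k)Q(1)T_2(k)$ gives $\|Q(n)\|\le M_\omega ne^{\omega n}$ for each $\omega>\omega_*$, whence $\omega_0(S)\le\omega_*$.
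\end{proof}

\begin{theorem}\label{frac}
Let $X_1,X_2,U$ be Banach spaces, $1<p<\infty$ and $|\theta|\le1$.

{\rm(i)} If $\theta\notin\{1/p,\,1/p-1\}$ and $(B,C)$ is $(p,\theta)$-admissible, then $\mathfrak A$ is similar to the cascade operator $\mathfrak A_0$ with coupling $B_0C_0$. It generates a $C_0$-semigroup with growth bound $\omega_*$, which is exponentially stable whenever $T_1$ and $T_2$ are.

{\rm(ii)} If $\theta\in\{1/p,\,1/p-1\}$, there are exponentially stable analytic semigroups on $X_1=X_2=\ell^p$ and a $(p,\theta)$-admissible pair with $U=\mathbb C$ for which $\mathfrak A$ is not a generator.
\end{theorem}

\begin{proof}
(i) Subtracting $\omega$ from both generators, we may assume that $\omega=0$. Put $L_j=-A_j$. By admissibility and exponential stability,
\[
\Phi^0u=\int_0^\infty T_1(s)B_0u(s)\,ds,\qquad \Psi^0x=C_0T_2(\cdot)x
\]
define bounded operators $L^p(0,\infty;U)\to X_1$ and $X_2\to L^p(0,\infty;U)$. In particular, $\mathfrak A_0$ is a generator by Lemma \ref{basic}. For $|\sigma|\le1$ let $K_\sigma=L_1^\sigma B_0C_0L_2^{-\sigma}:\mathcal D\to X_{1,-2}$, so that $K_\theta=BC$. It suffices to find $Z\in L(X_2,X_1)$ with
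\begin{align}\label{syl}
K_\theta-K_0=L_1Z-ZL_2\quad\text{on }\mathcal D .
\end{align}
Indeed, (\ref{syl}) and (\ref{res}) give $R(0,\mathfrak A)J=JR(0,\mathfrak A_0)$ for $J=\left(\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right)$, and Lemma \ref{basic} gives the remaining assertions.

\emph{Case 1: $1/p-1<\theta<1/p$.} Define
\[
k(s,r)=\frac{\sin\pi\theta}{\pi}\,\frac{(r/s)^\theta}{s+r},\qquad
(\mathcal Ku)(s)=\int_0^\infty k(s,r)u(r)\,dr .
\]
Substituting $r=s\rho$ and using Minkowski's inequality, we get
\[
\|\mathcal Ku\|_{L^p}\le\frac{|\sin\pi\theta|}{\pi}\int_0^\infty\frac{\rho^{\theta-1/p}}{1+\rho}\,d\rho\;\|u\|_{L^p},
\]
and the integral is finite. Hence $Z=\Phi^0\mathcal K\Psi^0$ is bounded. The same substitution gives, for distinct $a,b>0$,
\begin{align}\label{lap}
\iint e^{-as-br}k(s,r)\,dr\,ds=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{\rho^\theta\,d\rho}{(1+\rho)(a+b\rho)}=\frac{(a/b)^\theta-1}{a-b}.
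\end{align}

Let $Y=L_1^{-1}B_0C_0L_2^{-1}\in L(X_2,X_1)$. For a function $f$ on $(0,\infty)^2$ such that $e^{-\varepsilon(s+r)}f$ is integrable for all $\varepsilon>0$, put
\[
[f]=\iint f(s,r)T_1(s)YT_2(r)\,dr\,ds
\]
as a strong integral. Then $[k]=L_1^{-1}ZL_2^{-1}$. For $\alpha,\beta>0$ let $g_{\alpha,\beta}(s,r)=s^{\alpha-1}r^{\beta-1}/(\Gamma(\alpha)\Gamma(\beta))$, whose Laplace transform is $a^{-\alpha}b^{-\beta}$. The formula $L_j^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty s^{\alpha-1}T_j(s)\,ds$ and Fubini's theorem give
\[
[g_{\alpha,\beta}]=L_1^{-\alpha}YL_2^{-\beta},\qquad [g_{\alpha,\beta}*f]=L_1^{-\alpha}[f]L_2^{-\beta}.
\]
Multiplying (\ref{lap}) by $(a-b)(ab)^{-2}$ and inverting the Laplace transform, we obtain $(g_{1,2}-g_{2,1})*k=g_{2-\theta,2+\theta}-g_{2,2}$. Therefore
\[
L_1^{-2}ZL_2^{-3}-L_1^{-3}ZL_2^{-2}=L_1^{-3}(K_\theta-K_0)L_2^{-3},
\]
which is (\ref{syl}).

\emph{Case 2: $1/p<\theta\le1$.} For $x\in\mathcal D$ we have $Cx=\Gamma(\theta)^{-1}\int_0^\infty r^{\theta-1}(\Psi^0x)(r)\,dr$. Here $r^{\theta-1}\in L^{p'}(0,1)$, where $1/p+1/p'=1$, and $\|\Psi^0x\|_{L^p(n,n+1)}\le M\|T_2(n)x\|$ decays exponentially. So $\|Cx\|\le M\|x\|$, and $Z'=L_1^{-1}BC$ extends to a bounded operator. It satisfies $L_1Z'-Z'L_2=K_\theta-K_{\theta-1}$. Adding the operator given by Case 1 for the exponent $\theta-1$ yields (\ref{syl}).

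\emph{Case 3: $-1\le\theta<1/p-1$.} Now $Bv=\Gamma(-\theta)^{-1}\int_0^\infty s^{-\theta-1}T_1(s)B_0v\,ds$ and $s^{-\theta-1}\in L^p(0,1)$. Splitting the integral into unit intervals shows that $B\in L(U,X_1)$. Thus $Z'=-BCL_2^{-1}$ is bounded, and $L_1Z'-Z'L_2=K_\theta-K_{\theta+1}$. Case 1 for the exponent $\theta+1$ completes the proof of (i).

(ii) Let $A_1=A_2=-\operatorname{diag}(2^n)_{n\ge1}$ on $\ell^p$ and $\omega=0$. The function $\phi(s)=s^{1/p}e^{-s}$ satisfies $\sup_{t>0}\sum_n\phi(2^nt)<\infty$. By H\"older's inequality,
\[
\int_0^\infty\Big(\sum_n2^{n/p}e^{-2^nt}|x_n|\Big)^pdt\le M\sum_n|x_n|^p\int_0^\infty\phi(2^nt)\frac{dt}t\le M\|x\|_p^p .
\]
This estimate and, by duality, its analogue for $p'$ show that
\[
C_0x=\sum_n2^{n/p}\gamma_nx_n,\qquad B_0=(2^{n/p'}\beta_n)_n
\]
are $L^p$-admissible for all bounded sequences $\beta,\gamma$. Let $\varepsilon_n=k^{-2}$ if $n=2^k$ with $k\ge1$, and $\varepsilon_n=0$ otherwise.

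For $\theta=1/p$ take $\beta=\varepsilon$ and $\gamma\equiv1$. Then $B=(2^n\varepsilon_n)_n$ and $Cx=\sum x_n$. For $\theta=1/p-1$ take $\beta\equiv1$ and $\gamma=\varepsilon$. Then $B=(1)_n$ and $Cx=\sum2^n\varepsilon_nx_n$. In both cases $B\in X_{1,-1}$ and $C\in L(D(A_2),\mathbb C)$, since $\varepsilon\in\ell^1$. At $\lambda=2^N$, (\ref{res}) gives
\[
\lambda\|R(\lambda,\mathfrak A)\|\ge\lambda\|G_1(\lambda)\|\,\|G_2(\lambda)\|\ge\tfrac14\,\varepsilon_NN^{\min\{1/p,1/p'\}}.
\]
The right side is unbounded, so the Hille--Yosida estimate fails.
\end{proof}

\begin{remark}\rm
Triangular changes of variables given by Sylvester equations are a familiar tool for cascades \cite{FWG,DLM}. Here the equation is solved by a Hilbert type kernel, and no separation of the spectra is needed. The exceptional exponents are the endpoints of the range in which indicators of intervals multiply the scalar Sobolev space $H^{\theta,p}(\mathbb R)$; see \cite{LM} for $p=2$.
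\end{remark}

From now on all spaces are Hilbert spaces. Call an operator function $F$ \emph{factorable} if $F(t)=\alpha W(t)\beta$ for $0\le t\le1$, with bounded $\alpha,\beta$ and a semigroup $W$ of class SQC. Factorability is preserved by sums, by adjoints and by multiplication with constant operators. Part (i) of the next lemma adapts Holbrook's quotient norm argument \cite{Hol}; see \cite{OT} for similarity criteria for semigroups.

\begin{lemma}\label{fact}
{\rm(i)} If a $C_0$-semigroup $S$ is factorable, then for each $\nu>\omega_0(S)$ there is an equivalent Hilbert norm with $|S(t)z|\le e^{\nu t}|z|$ for $t\ge0$.

{\rm(ii)} Let $T,T'$ be of class SQC, and let $P$ be continuous on $[0,\infty)$ in the weak operator topology, with $P(t+s)=T(t)P(s)+P(t)T'(s)$. If $T(1)$ is left invertible or $T'(1)$ is right invertible, then $P$ is factorable.
\end{lemma}

\begin{proof}
Let $W_1(t)f=f(\cdot+t)$ denote translation on vector valued $L^2(\mathbb R)$.

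(i) Let $S(t)=\alpha W(t)\beta$ on $[0,1]$. After multiplying by $e^{-\omega t}$ with a large $\omega>\nu$ and renorming, we may assume that $W$ is contractive and that $N=S\oplus W$ is exponentially stable. The error $E(t)=S(t)-\alpha W(t)\beta$ vanishes on $[0,1]$ and has the form $\alpha_0N(t)\beta_0$. Define bounded operators by
\[
\beta_1z=1_{[0,1]}N(\cdot)\beta_0z,\qquad \alpha_1f=\int_0^\infty\alpha_0N(s)f(-s)\,ds .
\]
Then $\alpha_1W_1(t)\beta_1=\min\{t,1\}E(t)=E(t)$. Replacing $W$ by $W\oplus W_1$, we may therefore assume that $S(t)=\alpha W(t)\beta$ for all $t\ge0$.

Let $\mathcal N$ be the closed span of the vectors $W(s)\beta z$, $s\ge0$. It is invariant under $W$, we have $\alpha W(t)=S(t)\alpha$ on $\mathcal N$, and $\alpha\beta=I$. Hence $|z|_0=\inf\{\|\eta\|:\eta\in\mathcal N,\ \alpha\eta=z\}$ is an equivalent Hilbert norm in which $S$ is contractive. For the original semigroup this means $|S(t)z|_0\le e^{\omega t}|z|_0$. Finally put
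\[
|z|^2=|z|_0^2+2(\omega-\nu)\int_0^\infty e^{-2\nu s}|S(s)z|_0^2\,ds .
\]
Differentiation along classical orbits shows that $e^{-2\nu t}|S(t)z|^2$ is nonincreasing.

(ii) The function $P$ is locally bounded, and its orbits are strongly measurable by Pettis' theorem. Let $\ell\,T(1)=I$. Put $\alpha f=\int_0^1\ell\,T(1-s)f(s)\,ds$ and $\beta x=1_{[0,2]}P(\cdot)x$. Applying $\alpha$, in the variable $s$, to $T(s)P(t)x=P(s+t)x-P(s)T'(t)x$ gives
\[
P(t)=\alpha W_1(t)\beta-\alpha\beta T'(t),\qquad0\le t\le1 .
\]
The other case follows by taking adjoints.
\end{proof}

\begin{theorem}\label{weight}
Let $X_1,X_2,U$ be Hilbert spaces. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\mathfrak A$ generates a semigroup $S$ of class SQC.
\item[\rm(b)] $T_1,T_2$ are of class SQC, and there is a weight $w$ for which both $B$ and $C$ are $w$-admissible.
\end{itemize}
In this case, for every $\nu>\omega_*$ there is an equivalent Hilbert norm with $|S(t)z|\le e^{\nu t}|z|$. Thus, if $T_1$ and $T_2$ are also exponentially stable, then so is $S$, with a coercive quadratic Lyapunov function.

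If $T_1(1)$ is left invertible or $T_2(1)$ is right invertible, for instance if one subsystem is a group, then {\rm(a)} and {\rm(b)} are also equivalent to
\begin{itemize}
\item[\rm(c)] $T_1,T_2$ are of class SQC, and $\mathfrak A$ generates a $C_0$-semigroup.
\end{itemize}
\end{theorem}

\begin{proof}
The assertion about $\nu$ follows from (a) by Lemmas \ref{basic} and \ref{fact}(i). Under the invertibility assumption, (c) implies that $Q$ is factorable, by (\ref{coc}) and Lemma \ref{fact}(ii). Then $S$ is factorable, and (a) holds. Since (a) and (b) together give (c), it remains to prove their equivalence.

\medskip
\emph{(b) implies (a).} For $u\in\mathcal P$ with $\|u\|_w<\infty$ put $\jmath u=(2\pi)^{-1/2}w^{1/2}\hat u\in L^2(\mathbb R;U)$. Let $W(t)$ be multiplication by $e^{it\xi}$, so that $W(t)\jmath u=\jmath(u(\cdot+t))$. On $\mathcal D$, the operators $P(t)=W(t)\jmath\Psi_t$ satisfy
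\[
P(t+s)=W(t)P(s)+P(t)T_2(s).
\]
By $w$-admissibility of $C$, they extend to a locally bounded family on $X_2$. This family is weakly continuous, because $(P(t)x)(\xi)$ is jointly continuous in $(t,\xi)$ for $x\in\mathcal D$. As $W$ is unitary, $P$ is factorable by Lemma \ref{fact}(ii).

For those $u$ as above that are supported in $[-1,0]$, put $\alpha(\jmath u)=\Phi_1(u(\cdot-1))$. By $w$-admissibility of $B$, this map is well defined and extends to a bounded operator $L^2(\mathbb R;U)\to X_1$. We have $Q(t)=\alpha P(t)$ on $\mathcal D$ for $0\le t\le1$. So $\mathfrak A$ is a generator by Lemma \ref{basic}, its semigroup is factorable, and (a) follows.

\medskip
\emph{(a) implies (b).} We lift the first subsystem to one that is isometric up to an exponential factor, while keeping the cascade well posed. The lifted subsystem will supply the weight.

\emph{Step 1: a Sylvester equation.} Let $|S(t)z|\le e^{\omega t}|z|$. Give $X_1$ the restriction of $|\cdot|$, and give $X_2$ the quotient norm modulo $X_1$. Then $e^{-\omega t}T_j(t)$ is contractive, so $T_j$ is of class SQC. Put $\mu=\omega+1$ and
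\[
\tau_j=I-2R(\mu,A_j),\qquad b=G_1(\mu),\qquad c=G_2(\mu).
\]
The Cayley transforms $\tau_1,\tau_2$ and $I-2R(\mu,\mathfrak A)$ are contractions. Let $D_j=(I-\tau_j^*\tau_j)^{1/2}$ and $D_*=(I-\tau_1\tau_1^*)^{1/2}$.

The $|\cdot|$-orthogonal complement of $X_1$ is the graph $\{(Yx,x)\}$ of some $Y\in L(X_2,X_1)$, and it is isometric to $X_2$. In this orthogonal decomposition, $I-2R(\mu,\mathfrak A)$ is upper triangular, with diagonal $\tau_1,\tau_2$ and corner $\tau_1Y-Y\tau_2-2bc$. By a theorem of Sz.-Nagy and Foias (see \cite[Chapter IV]{FF}), the corner of any upper triangular contraction with this diagonal equals $D_*\Gamma D_2$ for a contraction $\Gamma$.

On $\wt X_j=X_j\oplus\ell^2(\mathbb N_0;X_j)$ define the isometry $V_j$ and the map $\pi_j$ by
\[
V_j(x,\eta)=\big(\tau_jx,(D_jx,\eta_0,\eta_1,\dots)\big),\qquad\pi_j(x,\eta)=x .
\]
The operator $Z(x,\eta)=Yx+\sum_{n\ge0}\tau_1^nD_*\Gamma\eta_n$ is bounded from $\wt X_2$ to $X_1$, since $\sum_n\|D_*\tau_1^{*n}y\|^2\le\|y\|^2$. The formula for the corner gives
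\begin{align}\label{dsyl}
ZV_2+2bc\pi_2=\tau_1Z .
\end{align}

\emph{Step 2: lifting the equation.} Let $F=(Z,b):\wt X_2\oplus U\to X_1$ and $\Delta=(\|F\|^2I-F^*F)^{1/2}$. For $x\in\wt X_2$ put $E_0x=(x,0)$ and $E_1x=(V_2x,2c\pi_2x)$. Then $FE_1=\tau_1Z$ by (\ref{dsyl}), and $\|E_1x\|\ge\|x\|$. Hence
\[
\|\Delta E_1x\|^2\ge\|F\|^2\|x\|^2-\|\tau_1Zx\|^2=\|\Delta E_0x\|^2+\|D_1Zx\|^2 .
\]
Consequently there are operators $\Omega_1,\Omega_2$ defined on $\wt X_2\oplus U$ such that
\[
\Omega_1\Delta E_1=\Delta E_0,\qquad\Omega_2\Delta E_1=D_1Z,\qquad\|\Omega_1y\|^2+\|\Omega_2y\|^2\le\|y\|^2 .
\]
By telescoping, $\wt Fy=\big(Fy,(\Omega_2\Omega_1^n\Delta y)_{n\ge0}\big)$ defines a bounded operator into $\wt X_1$. The two identities give $\wt FE_1=V_1\wt FE_0$. Writing $\wt F=(\wt Z,\wt b)$, we have
\begin{align}\label{lift}
\wt ZV_2+2\wt bc\pi_2=V_1\wt Z,\qquad\pi_1\wt b=b .
\end{align}

\emph{Step 3: return to continuous time.} Since $I-\tau_j$ is injective, $1$ is not an eigenvalue of $V_j$. Every isometry with this property is the cogenerator of an isometric $C_0$-semigroup \cite[Sections III.8--III.9]{NF}. Thus $V_j=I-2R(\mu,\wt A_j)$, where $\wt A_j$ generates a semigroup $\wt T_j$ with $e^{-\omega t}\wt T_j(t)$ isometric. From $\pi_jV_j=\tau_j\pi_j$ we get $\pi_j\wt T_j(t)=T_j(t)\pi_j$. Put $\wt B=(\mu-\wt A_1)\wt b\in L(U,\wt X_{1,-1})$. Then (\ref{lift}) becomes
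\[
\wt Z\wt A_2x-\wt A_1\wt Zx=\wt BC\pi_2x,\qquad x\in D(\wt A_2).
\]
Let $\wt Q$ be the analogue of $Q$ for the cascade formed from $\wt A_1,\wt B,A_2,C$. Differentiating $s\mapsto\wt T_1(t-s)\wt Z\wt T_2(s)x$ in $\wt X_{1,-1}$ gives
\[
\wt Q(t)\pi_2x=\wt Z\wt T_2(t)x-\wt T_1(t)\wt Zx .
\]
For $y\in\mathcal D$ take $x=nR(n,\wt A_2)(y,0)$ and let $n\to\infty$. Then $x\to(y,0)$ in $\wt X_2$ and $\pi_2x=nR(n,A_2)y\to y$ in $D(A_2)$. Hence $\|\wt Q(t)y\|\le M\|y\|$ for $t\le1$. By Lemma \ref{basic}, the lifted cascade generates a $C_0$-semigroup. It still does so when $\wt A_1$ is replaced by $\wt A_1-\mu$.

\emph{Step 4: the weight.} Define
\[
g(\xi)=R(\mu+i\xi,\wt A_1)\wt B,\qquad w(\xi)=g(\xi)^*g(\xi).
\]
For $u\in\mathcal P$ supported in $[0,t]$ let
\[
\zeta(s)=\int_0^se^{-\mu(s-r)}\wt T_1(s-r)\wt Bu(r)\,dr,\qquad s\ge0 .
\]
This function is continuous in $\wt X_1$, and $\|\zeta(s)\|=e^{t-s}\|\zeta(t)\|$ for $s\ge t$. Extended by zero, it has Fourier transform $g\hat u$. Plancherel's theorem gives
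\begin{align}\label{pl}
\|u\|_w^2=\int_0^t\|\zeta(s)\|^2ds+\tfrac12\|\zeta(t)\|^2 .
\end{align}
If $u=\Psi_tx$ with $x\in\mathcal D$ and $t\le1$, the last sentence of Step 3 gives $\|\zeta(s)\|\le M\|x\|$ for $s\le t$. So $C$ is $w$-admissible.

Since $\pi_1\wt b=b$, we have $\pi_1\zeta(s)=\int_0^se^{-\mu(s-r)}T_1(s-r)Bu(r)\,dr$, as is seen by applying $R(\mu,A_1)$ to both sides. For $t=1$, Fubini's theorem now yields
\[
\Phi_1u=\pi_1\zeta(1)+\mu\int_0^1T_1(1-s)\pi_1\zeta(s)\,ds .
\]
By (\ref{pl}), $\|\Phi_1u\|\le M\|u\|_w$. So $B$ is $w$-admissible as well.
\end{proof}

\begin{remark}\label{limit}\rm
Step 2 is the construction of the central solution in the relaxed commutant lifting theorem of Foias, Frazho and Kaashoek \cite{FFK}. The case used here goes back to Treil and Volberg \cite{TV}; see also \cite{FFK2} for liftings of commutators.

Without the invertibility assumption, (c) does not imply (a). Here is an example in the spirit of \cite{MY}. Let $X_1=X_2=U=\ell^2$, $L=\operatorname{diag}(2^n)$, $A_1=A_2=-L$, $C=I$ and $B=LH$, where $H$ is the bounded matrix with entries $1/(m-n)$ off the diagonal and $0$ on it. By (\ref{res}), $\|R(\lambda,\mathfrak A)\|\le M/|\lambda|$ for $\re\lambda>0$, so (c) holds. If (a) held, $-\mathfrak A$ would be invertible and similar to an m-accretive operator, so it would have bounded imaginary powers. Choose $s$ with $2^{is}=-1$. For even $m$ and odd $n$, the corner of $(-\mathfrak A)^{is}$ has the entry $-2^{m+1}/((m-n)(2^m-2^n))$. These entries are all negative, with modulus at least $2/(m-n)$ when $m>n$. Hence the corner is unbounded, a contradiction.
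\end{remark}

For two groups, the question can be decided from $G_1$ and $G_2$ pointwise.

\begin{theorem}\label{group}
Let $X_1,X_2,U$ be Hilbert spaces, and let $A_1,A_2$ generate $C_0$-groups. Then $\mathfrak A$ generates a $C_0$-semigroup if and only if there are $\omega>\omega_*$, $M>0$ and a holomorphic function $h:\{\re\lambda>\omega\}\to L(U)$ such that
\begin{align}\label{pr}
\|G_1(\lambda)v\|^2+\|G_2(\lambda)^*h(\lambda)v\|^2\le M\re\langle h(\lambda)v,v\rangle
\end{align}
for all $\re\lambda>\omega$ and $v\in U$. This semigroup is exponentially stable if and only if $T_1$ and $T_2$ are.
\end{theorem}

\begin{proof}
The last assertion is part of Lemma \ref{basic}.

\emph{Sufficiency.} After a common shift of $A_1,A_2$ we may assume that $\omega<0$. The resolvent identity gives $\|G_j(\lambda)\|=O(1+|\lambda|)$ on the closed right half-plane. The map $\lambda\mapsto\lambda/(1+\varepsilon\lambda)$ sends that half-plane into a compact subset of itself and does not increase moduli. Denote composition with this map by a superscript $\varepsilon$. Then $h^\varepsilon$ and $G_j^\varepsilon$ are bounded and holomorphic, and they satisfy (\ref{pr}).

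Let $P_+$ be the orthogonal projection of $L^2(i\mathbb R;U)$ onto the Hardy space $H^2$ of the right half-plane. For $f\in L^2(i\mathbb R;X_2)$ put $y=P_+G_2^\varepsilon f$. Since $h^\varepsilon y\in H^2$, (\ref{pr}) gives
\[
q:=\re\langle h^\varepsilon y,y\rangle=\re\langle(G_2^\varepsilon)^*h^\varepsilon y,f\rangle\le(Mq)^{1/2}\|f\| .
\]
So $q\le M\|f\|^2$. Using (\ref{pr}) again, we get $\|G_1^\varepsilon P_+G_2^\varepsilon f\|\le M\|f\|$.

Fix $\varphi\in C_c^\infty(-1,0)$ with integral $1$. For $x\in\mathcal D$ let $f$ be the Fourier transform of $\varphi(\cdot)T_2(\cdot)x$, viewed as a function of $i\xi$. It decreases rapidly, so $G_2^\varepsilon f\to G_2f$ in $L^2$ as $\varepsilon\to0$. Fatou's lemma along a subsequence gives $\|G_1P_+G_2f\|\le M\|f\|$. Now $G_2f$ is the transform of $s\mapsto\big(\int_{-\infty}^s\varphi\big)CT_2(s)x$. Hence $P_+G_2f=G_2x$, and $G_1P_+G_2f$ is the transform of $1_{[0,\infty)}Q(\cdot)x$. By Plancherel's theorem,
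\[
\int_0^\infty\|Q(s)x\|^2ds\le M'\|x\|^2,\qquad x\in\mathcal D .
\]
By (\ref{coc}), $Q(t)x=\int_0^1T_1(-s)\big(Q(s+t)x-Q(s)T_2(t)x\big)\,ds$. The estimate of Lemma \ref{basic} follows.

\emph{Necessity.} A group generator on a Hilbert space is, for a suitable equivalent inner product, the sum of a skew-adjoint and a bounded operator \cite{Haase}. For large $\re\lambda$, renorming and bounded perturbation change $\|G_1(\lambda)v\|$ and $\|G_2(\lambda)^*v\|$ only by factors bounded above and below. So we may assume that $A_1+I$ and $A_2$ are skew-adjoint.

Next replace $X_2,A_2,C$ by $X_2\oplus U$, $A_2\oplus0$, $(C,I)$. This adds the bounded component $\int_0^tT_1(s)B\,ds$ to $Q(t)$, so generation is preserved. It also adds $|\lambda|^{-2}\|v\|^2$ to $\|G_2(\lambda)^*v\|^2$, which only strengthens (\ref{pr}). We may thus assume that each $G_2(\lambda)^*$ is bounded below.

Since $\|T_1(t)\|\le e^{-t}$ and $T_2$ is unitary, (\ref{coc}) shows that $Q$ is bounded and that
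\[
Q(t+s)T_2(-t-s)=T_1(t)\,Q(s)T_2(-s)\,T_2(-t)+Q(t)T_2(-t).
\]
So $Z=\lim_{t\to\infty}Q(t)T_2(-t)$ exists in norm. Letting $s\to\infty$ gives $Q(t)=ZT_2(t)-T_1(t)Z$. Put $\tau_j=I-2R(1,A_j)$, $b=G_1(1)$ and $d=-\tau_2G_2(1)^*$. Then $\tau_1$ is a contraction and $\tau_2$ is unitary. Taking Laplace transforms at $1$, we find $Z-\tau_1Z\tau_2^*=2bd^*$. With $\kappa>\|Z\|$, set
\[
\Lambda=\begin{pmatrix}\kappa I&Z\\Z^*&\kappa I\end{pmatrix}\ge0,\qquad\tau=\tau_1\oplus\tau_2,\qquad e_\pm=\begin{pmatrix}b\\\pm d\end{pmatrix}.
\]
Then
\[
\Lambda+e_-e_-^*-\tau\Lambda\tau^*-e_+e_+^*=\kappa(I-\tau_1\tau_1^*)\oplus0\ge0 .
\]
By Douglas' lemma \cite{Dou}, there is a contraction $\Sigma=(\Sigma_{ij})$ on $(X_1\oplus X_2)\oplus U$ with
\begin{align}\label{dou}
(\tau\Lambda^{1/2},e_+)=(\Lambda^{1/2},e_-)\Sigma .
\end{align}

For $\re\lambda>0$ put $z=(\lambda-1)/(\lambda+1)$ and $\Theta=\Sigma_{22}+z\Sigma_{21}(I-z\Sigma_{11})^{-1}\Sigma_{12}$. For $v\in U$ let $\eta=(I-z\Sigma_{11})^{-1}\Sigma_{12}v$. Then $\Sigma(z\eta,v)=(\eta,\Theta v)$. Contractivity of $\Sigma$ and (\ref{dou}) give
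\[
(1-|z|^2)\|\eta\|^2\le\|v\|^2-\|\Theta v\|^2,\qquad
\Lambda^{1/2}\eta=(I-z\tau)^{-1}\begin{pmatrix}b(I-\Theta)v\\d(I+\Theta)v\end{pmatrix}.
\]
We have $I-z\tau_j=(1-z)(\lambda-A_j)R(1,A_j)$. Hence $(1-z)(I-z\tau_1)^{-1}b=G_1(\lambda)$ and, because $\tau_2$ is unitary, $|1-z|\,\|(I-z\tau_2)^{-1}du\|=\|G_2(\lambda)^*u\|$ for $u\in U$. Since $(1-|z|^2)/|1-z|^2=\re\lambda$, we conclude that
\begin{align*}
\|G_1(\lambda)(I-\Theta)v\|^2&+\|G_2(\lambda)^*(I+\Theta)v\|^2\\
&\le\frac{\|\Lambda\|}{\re\lambda}\re\langle(I+\Theta)v,(I-\Theta)v\rangle .
\end{align*}
As $G_2(\lambda)^*$ is bounded below, this implies $\|(I+\Theta)v\|\le M_\lambda\|(I-\Theta)v\|$. So $I-\Theta$ is bounded below. A unimodular spectral point of the contraction $\Theta$ is an approximate eigenvalue, so $I-\Theta$ is invertible. The holomorphic function $h=(I+\Theta)(I-\Theta)^{-1}$ satisfies (\ref{pr}) for $\re\lambda>1$.
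\end{proof}

\begin{remark}\rm
If $B$ and $C$ are $L^2$-admissible, then $G_1,G_2$ are bounded on a right half-plane, and (\ref{pr}) holds with $h\equiv I$. For $U=\mathbb C$, the operator $Z$ in the last proof is a Cauchy transform between two weighted $L^2$ spaces. Theorem \ref{group} is thus a counterpart for cascades of the Cotlar--Sadosky theorem on two-weight inequalities \cite{CS}, from which the idea of a holomorphic function $h$ comes. The construction of $\Theta$ is the usual realization argument of Nevanlinna--Pick interpolation.
\end{remark}

We finish with two systems whose control operators are not $L^2$-admissible.

\begin{example}\rm
Consider, on $L^2(0,1)\times L^2(\mathbb R)$,
\begin{align}\label{ex1}
\left\{\begin{array}{l}
z_t=z_{xx},\quad0<x<1,\qquad z(0,t)=y(0,t),\quad z(1,t)=0,\\
y_t=iy_{xx}-y,\quad x\in\mathbb R .
\end{array}\right.
\end{align}
In the sine basis, $A_1=-\operatorname{diag}(n^2\pi^2)$ and $B=(\sqrt2\,n\pi)_n$. By the Carleson measure criterion \cite[Section 5.3]{TW}, a sequence $(b_n)$ is $L^2$-admissible for this generator if and only if $\sum_{n^2\pi^2\le r}|b_n|^2=O(r)$. This fails for $B$ and holds for $B_0=(-A_1)^{-1/4}B$.

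For $Cy=y(0)$ and $C_0=C(-A_2)^{1/4}$ we have
\[
C_0T_2(t)y=\frac{e^{-t}}{2\pi}\int_{\mathbb R}(1+ik^2)^{1/4}e^{-ik^2t}\hat y(k)\,dk .
\]
The part $|k|\le1$ is bounded by $M\|y\|$. On each of $k>1$ and $k<-1$, substitute $\sigma=k^2$ and use Plancherel's theorem together with $|1+ik^2|^{1/2}\le2|k|$. This shows that $C_0$ is $L^2$-admissible, which is the smoothing estimate of \cite{KPV}. By Theorem \ref{frac} with $p=2$ and $\theta=1/4$, system (\ref{ex1}) is governed by a $C_0$-semigroup with growth bound $-1$.
\end{example}

\begin{example}\rm
Let $\ell>0$, and let $a_1,a_2$ be bounded measurable functions with $a_j\ge\delta>0$. Consider, on $L^2(0,1)\times L^2(0,\ell)$,
\begin{align}\label{ex2}
\left\{\begin{array}{ll}
z_t=iz_{xx}-a_1z,&\quad z(0,t)=y(0,t),\quad z(1,t)=0,\\
y_t=iy_{xx}-a_2y,&\quad y_x(0,t)=0,\quad y(\ell,t)=0 .
\end{array}\right.
\end{align}
We claim that (\ref{ex2}) is governed by a $C_0$-semigroup if and only if $\ell$ is a rational number with odd denominator, and that it is then exponentially stable.

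Both subsystems are exponentially stable groups. So only generation has to be examined, and for this we may drop $a_1,a_2$. With $k_n=n\pi$ and $\kappa_m=(m+\frac12)\pi/\ell$,
\[
\|G_1(\lambda)\|^2=\sum_{n\ge1}\frac{2k_n^2}{|\lambda+ik_n^2|^2},\qquad
\|G_2(\lambda)\|^2=\frac2\ell\sum_{m\ge0}\frac1{|\lambda+i\kappa_m^2|^2}.
\]
Let $\ell=P/N$ with positive integers $P,N$ and $N$ odd. Take $h(\lambda)=i\rho\coth(P\rho)$, where $\rho^2=-i\lambda$. The partial fraction expansions of $\coth$ and $\tanh$ give
\begin{align*}
\re h(\lambda)&=\frac{2\re\lambda}{P}\sum_{j\ge1}\frac{(j\pi/P)^2}{|\lambda+i(j\pi/P)^2|^2},\\
\re\frac1{h(\lambda)}&=\frac{2\re\lambda}{P}\sum_{j\ge0}\frac1{|\lambda+i((j+\frac12)\pi/P)^2|^2}.
\end{align*}
Every $k_n$ has the form $j\pi/P$, and every $\kappa_m$ has the form $(j+\frac12)\pi/P$. For $\re\lambda>1$ it follows that $\|G_1\|^2\le M\re h$ and $|h|^2\|G_2\|^2\le M|h|^2\re(1/h)=M\re h$. Theorem \ref{group} now gives generation.

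For every other $\ell$, the distance from $n\ell$ to $\frac12+\mathbb Z$ tends to zero along a subsequence. Along it, $k_n-\kappa_m\to0$ for suitable $m=m(n)$. Put $\sigma_n=|k_n^2-\kappa_m^2|+\sqrt n=o(n)$ and $\lambda_n=\sigma_n-ik_n^2$. Keeping one term in each series, we get
\[
\sigma_n\|R(\lambda_n,\mathfrak A)\|\ge\sqrt{2/\ell}\;k_n/\sigma_n\to\infty .
\]
So the Hille--Yosida estimate fails, and the claim is proved.

For constant $a_j$, this pair is not $(p,\theta)$-admissible for any $p$ and $\theta$. Indeed, $L^p$-admissible operators for these diagonal groups have bounded coefficients, which forces $\theta\ge1/2$ for $B$ and $\theta\le0$ for $C$. Thus Theorems \ref{weight} and \ref{group} cover stable cascades that Theorem \ref{frac} does not.
\end{example}

\end{document}
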